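# EXACT CONSTANTS FOR WEIGHTED EMPIRICAL PROCESSES INDEXED BY HALF-SPACES, ORDINATE SETS AND QUADRANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give upper and lower bounds, with the same exponent to first order, for the tail of the standardized empirical process over sets of probability at least $\alpha$. Here $\alpha$ is small, and the exponent is large but at most of order $n\alpha$. The sets are quadrants, rectangles, or positivity sets of a finite-dimensional linear family, such as half-spaces, balls and ordinate sets of polynomials. The distribution is arbitrary, provided it gives no mass to their boundaries. For half-spaces the bounds depend only on the expected numbers of facets of random convex hulls. Applications include exact constants in laws of the iterated logarithm, a criterion for weighted weak convergence, and the almost sure upper limit for the largest set missed by the sample.

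*AMS 2020 subject classifications:* Primary 60F15, 60G17; Secondary 60D05, 62G30.

*Key words and phrases:* exponential inequalities, weight functions, iterated logarithm, random polytopes.

## 1. INTRODUCTION AND TWO-SIDED INEQUALITY

Consider independent observations $X_1,X_2,\dots$ with distribution $F$ on a standard Borel space $\mathcal X$. Write $\hat F_n$ for the empirical measure and $U_n\{A\}=n^{1/2}(\hat F_n\{A\}-F\{A\})$ for the empirical process. *Throughout, $A$ ranges over a class $\mathcal C$ of one of the following two types, with $d\ge1$.*

**(Q)** $\mathcal X=[0,1]^d$, $F$ has uniform marginals, and $\mathcal C$ consists of the quadrants $[0,t]$. In this case we put $m=1$.

**(L)** $G$ is a $(d+1)$-dimensional vector space of measurable functions on $\mathcal X$, and $\Theta=\{g\in G:\ell_1(g)\ge0,\dots,\ell_m(g)\ge0\}$ is a polyhedral cone, where $m=0$ is allowed. The cone contains all constants and some non-constant function. The class $\mathcal C$ consists of the sets $\{g\ge0\}$ with $0\ne g\in\Theta$, and $F\{g=0\}=0$ for every such $g$.

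Type (L) includes half-spaces of $\mathbb R^d$. Together with their limiting members, it also includes balls and the ordinate sets $\{(z,v):v\le f(z)\}$, with $f$ in a finite-dimensional space containing the constants. Rectangles in $\mathbb R^k$ under continuous marginals reduce to (Q) with $d=2k$, as in Ruymgaart & Wellner (1984, Section 3.B). Both types have Vapnik–Červonenkis (VC) dimension at most $d+1$ and are pointwise separable. Probability spaces are taken to be complete.

Our main object is

$$T_n(\alpha)=\sup_{F\{A\}\ge\alpha}|U_n\{A\}|/F^{1/2}\{A\}.\tag{1.1}$$

For quadrants and rectangles, Ruymgaart & Wellner (1984, Theorems 3.1 and 3.5) showed that $T_n(an^{-1}\log n)=O((\log n)^{1/2})$ a.s., whatever the dependence between the coordinates. For weak convergence with non-trivial weights they assumed a density bounded away from $0$ and $\infty$. Their Remark 3.3 describes the difficulty of passing to ordinate sets.

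Exact constants are known for special distributions, chiefly uniform ones; see Orey & Pruitt (1973), Csáki (1977), Stute (1982) and Einmahl (1987). Walther (2010) obtains sharp results for scans over rectangles under weakly dependent marginals. The general theory is due to Alexander (1986, 1987a) and was continued by Giné & Koltchinskii (2006). It uses the capacity function $K(u)/u$, where

$$K(u)=F\Big\{\bigcup\{A\in\mathcal C:F\{A\}\le u\}\Big\}.\tag{1.2}$$

Its lower bounds require fullness assumptions, which supply many nearly disjoint sets. We make no such assumption. In fact the capacity function does not determine the constants (Remark 3.1), and we replace it by a function $V$ defined as follows.

Let $y=(y_1,\dots,y_k)$, $0\le k\le d$, be a sequence whose entries are *points* of $\mathcal X$ or *labels* from $\{1,\dots,m\}$. We associate with it a subclass $\mathcal C_y$.

- In case (Q), $\mathcal C_y$ consists of the quadrants $[0,t]$ that contain all points of $y$ and satisfy the following for $j\le k$: $t_j$ is the $j$-th coordinate of $y_j$ if $y_j$ is a point, and $t_j=1$ if $y_j$ is a label.
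- In case (L), a point $x$ stands for the functional $g\mapsto g(x)$ and a label $i$ for $\ell_i$. If the $k$ functionals are linearly independent with common kernel $G_y$, then $\mathcal C_y$ consists of the sets $\{g\ge0\}$ with $0\neq g\in\Theta\cap G_y$. Otherwise $\mathcal C_y$ is empty.

If $\mathcal C_y$ is non-empty, let $O_y$ be a member of least probability. By compactness such a member exists and can be selected measurably. For the empty sequence in case (L) we select $g=-1$.

Let $p(y)$ be the number of points in $y$. Let $\mathcal Y$ be the set of sequences of length $d$ with $p(y)\ge1$ and $\mathcal C_y\neq\emptyset$. On $\mathcal Y$ put the measure $\mu=(F+\text{counting measure on the labels})^{\otimes d}$, and define

$$\Lambda_\alpha(dy)=(F\{O_y\}\vee\alpha)^{-p(y)}\mu(dy),\qquad V(\alpha)=\Lambda_\alpha(\mathcal Y).\tag{1.3}$$

The function $V$ is continuous and non-increasing, and $V(\alpha/2)\le2^dV(\alpha)$.

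REMARK 1.1: *half-spaces and quadrants.* For half-spaces of $\mathbb R^d$, let $Z$ be the smaller of the two probabilities cut off by the hyperplane through $X_1,\dots,X_d$. Then $V(\alpha)=E(Z\vee\alpha)^{-d}$. The expected number of facets of the convex hull of $X_1,\dots,X_k$ is

$$f_k=\binom kdE\big(Z^{k-d}+(1-Z)^{k-d}\big).$$

Summing over $k$ gives, for $\alpha\le1/(2d+2)$ and up to factors depending only on $d$,

$$V(\alpha)\asymp\sum_{d<k\le1/\alpha}f_k/k.\tag{1.4}$$

For quadrants, condition on the $j$-th coordinate of each point $y_j$. With $F_J$ denoting the marginal distribution functions, which are Lipschitz, this gives

$$V(\alpha)=\sum_{\emptyset\ne J\subset\{1,\dots,d\}}\int_{[0,1]^J}\prod_{j\in J}\frac{\partial_jF_J(t)}{F_J(t)\vee\alpha}\,dt.$$

Let $h(x)=(1+x)\log(1+x)-x=\frac12x^2\psi(x)$. Bennett's function $\psi$ is decreasing, with $\psi(0)=1$. For $x\ge0$, the quantity $vh(x/v)$ increases in $x$ and decreases in $v$. We measure deviations by

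$$J_n\{A\}=\frac{U_n^2\{A\}}{2F\{A\}}\,\psi\Big(\frac{|U_n\{A\}|}{n^{1/2}F\{A\}}\Big).$$

THEOREM 1.1: *two-sided inequality. Let $\varepsilon\in(0,1)$ and $\tau>0$. There are $\alpha_0>0$ and $H_0$, depending only on $d,m,\varepsilon,\tau$, such that for $0<\alpha\le\alpha_0$ and $H_0\le H\le\tau n\alpha$,*

$$\min\{1-\varepsilon,\ V(\alpha)e^{-(1+\varepsilon)H}\}\le P\Big(\sup_{F\{A\}\ge\alpha}J_n\{A\}\ge H\Big)\le V(\alpha)e^{-(1-\varepsilon)H}.\tag{1.5}$$

The main content is the lower bound, proved in Section 2. It cannot come from disjoint sets: there are at most $1/\alpha$ of those, while $V(\alpha)$ can have order $\alpha^{-\lfloor d/2\rfloor}$. Section 3 contains the limit theorems. The rest of this section gives a geometric lemma and the upper bound. The lemma adapts the canonical triangulation of Clarkson (1988), and the counting of sets by their defining points follows Clarkson & Shor (1989).

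LEMMA 1.1: *sweeps. Let $y$ have length $k$, and let $A\in\mathcal C_y$ with $F\{A\}<\frac12$. If $k=d$, then $A=O_y$. If $k<d$, there are sets $A_s\in\mathcal C_y$, $0\le s\le s_1$, with $A_0=A$, and a measurable $\sigma:\mathcal X\to(0,\infty]$, such that*

1. *$F\{\sigma=s\}=0$ for $s\le s_1$, and $A_s\triangle A_{s'}=\{s<\sigma\le s'\}$ a.e. for $s<s'\le s_1$;*
2. *$A\subset O_y\cup A_s$ for every $s$;*
3. *$A_{\sigma(x)}\in\mathcal C_{(y,x)}$ whenever $\sigma(x)\le s_1$;*
4. *either $F\{A_{s_1}\}\ge\frac12$, or $A_{s_1}\in\mathcal C_{(y,i)}$ for some label $i$.*

PROOF. In case (Q) the assertion for $k=d$ is clear. For $k<d$, raise $t_{k+1}$ to $1$ at unit speed and let $\sigma(x)$ be the time at which $x\notin A$ enters.

In case (L), write $A=\{g\ge0\}$ and $O_y=\{o\ge0\}$. Both sets have probability below $\frac12$. If $g$ and $o$ are proportional, the factor is therefore positive and $A=O_y$. This settles $k=d$, where $G_y$ is a line.

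For $k<d$, put $e=o$ unless $g$ and $o$ are proportional. If they are, take any $e\in G_y$ not proportional to $g$, with its sign chosen so that $F\{e\le0\}\ge\frac12$. Let

$$g_s=(1-s)g-se,\qquad A_s=\{g_s\ge0\},$$

and let $s_1\le1$ be the last time at which $g_s\in\Theta$. If $g(x)\ne0$, let $\sigma(x)$ be the zero of $s\mapsto g_s(x)$ in $(0,s_1]$, when there is one. In all other cases put $\sigma(x)=\infty$.

Property 1 holds because $g_s\neq0$. Property 2 follows from $(1-s)g=g_s+so$, or from $A=O_y$. In property 3, evaluation at $x$ does not vanish on $G_y$, since $g(x)\ne0$. Finally, if $s_1=1$ then $A_1=\{e\le0\}$ has probability at least $\frac12$. If $s_1<1$, some $\ell_i(g_s)$ vanishes at $s_1$ and then becomes negative, so $\ell_i$ does not vanish on $G_y$. Q.E.D.

For $y\in\mathcal Y$, let $B_y$ be the union of the sets $O_{y'}$ over the $d+1$ initial segments $y'$ of $y$. Since $\mathcal C_y\subset\mathcal C_{y'}$,

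$$F\{B_y\}\le(d+1)F\{O_y\}.\tag{1.6}$$

We shall use the following construction twice. Start with a non-empty $A\in\mathcal C$ and the empty sequence, and perform $d$ successive sweeps. Either stop a sweep at a time $\sigma(x)$ and append $x$, or run it to its end and append the label from property 4. If all probabilities stay below $\frac12$, the resulting sequence satisfies

$$y\in\mathcal Y,\qquad A\subset B_y,\qquad\text{the final set is }O_y.\tag{1.7}$$

To see that $p(y)\ge1$, note that $d$ labels would give the whole cube in case (Q), and that the first sweep ends in $\mathcal X$ in case (L).

PROOF OF THE UPPER BOUND. Let $v=F\{A\}\in[\alpha,\frac14]$. In each sweep allow all stopping points among the first $v/(2d)$ of probability that is crossed. If the sweep ends before crossing that much, append its label. All probabilities stay in $[v/2,3v/2]$. The sequences obtained form a set over which the $\mu$-integral of $(2d/v)^{p(y)}$ is at least $1$. Hence

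$$\Lambda_\alpha\{y:A\subset B_y,\ v/2\le F\{O_y\}\le2v\}\ge(4d)^{-d}.\tag{1.8}$$

Every $v\in(0,1)$ is the probability of a member of $\mathcal C$. Applying (1.8) with $v=8^{-j}/4$ therefore gives

$$V(\alpha)\ge c_d\log(1/\alpha),\qquad\alpha\le\tfrac14.\tag{1.9}$$

For a measurable $B$, let $\mathcal E(B)$ be the event that $J_n\{A\}\ge H$ for some $A\subset B$ with $F\{A\}\ge\alpha\vee(F\{B\}/(2d+2))$. Sets of probability above $\frac14$ are covered by $B=\mathcal X$. For the others use (1.6), (1.8) and Markov's inequality. The probability in (1.5) is then at most

$$\big(1+(4d)^dV(\alpha)\big)\sup_BP(\mathcal E(B)).\tag{1.10}$$

Divide the relevant values of $F\{A\}$ into $O(1/\varepsilon)$ intervals $[v,(1+\varepsilon)v)$. For one interval and one sign, let $Z^*$ be the supremum of $\pm n^{1/2}U_n\{A\cap B\}$ over $F\{A\}<(1+\varepsilon)v$. The maximal inequality for VC classes with envelope $1_B$ gives $EZ^*\le C_d(nv)^{1/2}$; see van der Vaart & Wellner (1996, Theorem 2.14.1). The inequality of Bousquet (2002) gives

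$$P(Z^*\ge EZ^*+x)\le\exp(-v'h(x/v')),\qquad v'=(1+\varepsilon)nv+2EZ^*.$$

If $J_n\{A\}\ge H$ in this interval, then $Z^*\ge x_0$ for one of the signs, where $nvh(x_0/(nv))=H$. We have $x_0\ge(2Hnv)^{1/2}$ and $nv\ge H/\tau$. Thus $EZ^*\le\varepsilon x_0$ and $v'\le(1+2\varepsilon)nv$ for large $H$, and

$$P(Z^*\ge x_0)\le\exp\big(-(1-\varepsilon)^2H/(1+2\varepsilon)\big).$$

Insert this in (1.10), use (1.9), and rename $\varepsilon$. Q.E.D.

## 2. LOCAL ALTERNATIVES AND THE LOWER BOUND

We show that a large deviation can be planted on a suitably chosen random member of $\mathcal C$ almost without changing the law of a Poisson sample. Such a deviation must then already be present in the original sample.

To reach small probabilities we work on $R$ disjoint copies of $\mathcal X$, each carrying $F$. Every member of $\mathcal C$ and every sequence $y$ lives in a single copy. Let $P_0$ be the law of a Poisson process $\omega$ with intensity $nF$ on this union, where $n>0$ is real. We write $\|\cdot\|$ for total variation distance, normalized as a supremum over events. Constants $C$ and $C_0$ depend only on $d,m,\tau$.

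Let $0<\alpha\le\beta\le\frac14$ and $H\le\tau n\alpha$. For $u\in[\alpha,\beta]$, let $\rho(u)$ solve $nu\,h(\rho(u))=H$ in one of two ways:

$$(+)\quad\rho(u)>0;\qquad\qquad(-)\quad\alpha=\beta=H/n,\quad\rho(u)=-1.$$

In both cases

$$|\rho(u)|\le C,\qquad nu\rho^2(u)\le C_0H.\tag{2.1}$$

Put $\mathcal A=\{A\in\mathcal C:\alpha\le F\{A\}\le\beta\}$ and $\rho_A=\rho(F\{A\})$. Let $P_A$ be the Poisson law with intensity $n(1+\rho_A1_A)F$. Its density with respect to $P_0$ is

$$L_A=(1+\rho_A)^{\omega(A)}e^{-n\rho_AF\{A\}}.$$

For a probability measure $\pi$ on $\mathcal A$, let $P_\pi$ and $L_\pi$ denote the corresponding mixtures. Finally, put

$$c=H^{-5},\qquad W=\Lambda_{c\alpha}\{y:F\{O_y\}\le c\beta\},\tag{2.2}$$

with $W$ computed in one copy.

THEOREM 2.1: *undetectable alternatives. For $\varepsilon>0$ there is $H_0=H_0(d,m,\varepsilon,\tau)$ with the following property. If $H\ge H_0$ and $RW\ge e^{(1+\varepsilon)H}$, then in either case some $\pi$ satisfies $\|P_\pi-P_0\|\le H^{-1/2}$.*

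We first need a lemma. Given $u\in[\alpha,\beta]$ and a measurable $B$, write $E_B$ for expectation under the intensity $n(1+\rho1_B)F$, where $\rho=\rho(u)$. Fix $\xi\in(0,1)$. Given $\omega$, construct $\omega^1,\dots,\omega^d$ independently, each by deleting every point with probability $\xi$ and adding a fresh Poisson process with $\xi$ times the intensity. Write $\mathbf E_0$ and $\mathbf E_B$ for the joint expectations under the two intensities.

The lemma says that $d$ events can be made to occur together while paying for the change of intensity essentially once.

LEMMA 2.1. *Let $F\{B\}\le u$. If $0\le\chi_k\le1$ and $E_B\chi_k\ge\delta>0$ for $k=1,\dots,d$, then*

$$\mathbf E_0\prod_{k=1}^d\chi_k(\omega^k)\ge\delta^{2d/\xi^2}e^{-(1+C\xi)H}.\tag{2.3}$$

PROOF. The first step is reverse hypercontractivity, and follows Mossel, Oleszkiewicz & Sen (2013). Let $\lambda$ be the intensity under $E_B$, and let $D_xf(\omega)$ be the change in $f$ when a point is added at $x$. We use the inequality of Wu (2000),

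$$\operatorname{Ent}(f)\le E_B\int D_xf\,D_x\log f\,\lambda(dx).$$

Let $\Pi_t$ be the Markov semigroup that refreshes a fraction $1-e^{-t}$ of the process in the manner above. Its Dirichlet form is $E_B\int D_xf\,D_xf'\,\lambda(dx)$.

Suppose that $\chi\le1$ is bounded away from $0$. Put $f=\Pi_t\chi$ and $r=1-(1-\xi)e^t$. As long as $r>0$,

$$(E_Bf^r)\,\frac d{dt}\frac{\log E_Bf^r}r=-\frac{1-r}{r^2}\operatorname{Ent}(f^r)-E_B\int D_xf^{r-1}D_xf\,\lambda(dx).$$

This is non-negative, by Wu's inequality and

$$-(a^{r-1}-b^{r-1})(a-b)\ge\frac{1-r}r(a^r-b^r)\log(a/b).$$

With $a/b=e^{2z}\ge1$, the last inequality follows from $\sinh((1-r)z)\ge(1-r)z$ and $r\sinh z\ge\sinh(rz)$.

At $t=-\log(1-\xi)$ the exponent $r$ reaches $0$, and we obtain

$$E_B\log\Pi_t\chi\ge\xi^{-1}\log E_B\chi^\xi\ge\xi^{-1}\log E_B\chi.$$

Conditional independence and Jensen's inequality now give $\mathbf E_B\prod\chi_k(\omega^k)\ge\delta^{d/\xi}$. Bounded convergence removes the positivity assumption.

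The joint construction is a marked Poisson process with $1+d\xi$ times the original intensity. Its likelihood ratio $L$ satisfies

$$\log\mathbf E_0L^{1+\xi}=(1+d\xi)nF\{B\}\big((1+\rho)^{1+\xi}-1-(1+\xi)\rho\big)\le\xi(1+C\xi)H.$$

For the inequality, compare the second derivative in $\rho$ with $h''(\rho)=1/(1+\rho)$, using (2.1). By Hölder's inequality,

$$\mathbf E_0\chi\ge(\mathbf E_B\chi)^{(1+\xi)/\xi}(\mathbf E_0L^{1+\xi})^{-1/\xi}\qquad\text{for }0\le\chi\le1.$$

Applying this to the product proves (2.3). Q.E.D.

PROOF OF THEOREM 2.1. *Step 1: choice of the prior.* The class $\mathcal A$ has a compact parameter set, on which $A\mapsto L_A$ is continuous in $L^2(P_0)$. Hence some $\pi$ maximizes $E_0\log(1+L_\pi)$. Assume that $\|P_\pi-P_0\|>H^{-1/2}$. We shall show that $RW<e^{(1+\varepsilon)H}$.

Adjoin to $\mathcal A$ a state $*$, which contains no points, and define the posterior

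$$\Gamma_\omega\{*\}=\frac1{1+L_\pi},\qquad\Gamma_\omega(dA)=\frac{L_A\,\pi(dA)}{1+L_\pi}.$$

Fix $u\in[\alpha,\beta]$ and let $\gamma_B=E_B\Gamma_\omega$. Differentiating at the maximum in the direction of $A$ gives $E_0[(L_A-L_\pi)/(1+L_\pi)]\le0$. For every $A\in\mathcal C$ with $F\{A\}=u$ it follows that

$$\gamma_\emptyset\{*\}-\gamma_A\{*\}\ge E_0\frac{1-L_\pi}{1+L_\pi}=\frac12E_0\frac{(1-L_\pi)^2}{1+L_\pi}\ge\|P_\pi-P_0\|^2>\frac1H.\tag{2.4}$$

Here we used $E_0L_\pi=1$ and the Cauchy–Schwarz inequality.

*Step 2: movement of the posterior.* Adding a point $x$ to $\omega$ multiplies the weight of $A$ by $1+\rho_A1_A(x)$. In both cases $(+)$ and $(-)$, this moves $\Gamma_\omega$ by at most $\int|\rho_A|1_A(x)\Gamma_\omega(dA)$ in total variation.

Let $S=B\triangle B'$, and put

$$\kappa_S(A)=\frac{F\{A\cap S\}}{(uF\{A\})^{1/2}}\le(F\{S\}/u)^{1/2},\qquad\kappa_S(*)=0.$$

Interpolate linearly between the intensities $\lambda_0$ and $\lambda_1$ belonging to $B$ and $B'$. Let $\gamma^t$ be the mean posterior at time $t$. For bounded $f$ we have $\frac d{dt}E^tf=\int E^tD_xf\,(\lambda_1-\lambda_0)(dx)$; see Last & Penrose (2017, Chapter 19). With (2.1) this gives

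$$\|\gamma^t-\gamma^0\|\le C_0H\int_0^t\gamma^{t'}(\kappa_S)\,dt'.$$

In particular,

$$\|\gamma_{B'}-\gamma_B\|\le C_0H(F\{S\}/u)^{1/2}.\tag{2.5}$$

Also $\gamma^t(\kappa_S)\le\gamma^0(\kappa_S)+\|\gamma^t-\gamma^0\|\sup\kappa_S$. If the right side of (2.5) is at most $\frac12$, we therefore have

$$\|\gamma_{B'}-\gamma_B\|\le2C_0H\,\gamma_B(\kappa_S).\tag{2.6}$$

*Step 3: a single sweep.* Put $\delta_k=H^{-4^k}$ and $\delta=\delta_{d+1}$, and define

$$w_B(x)=\gamma_B\{A:x\in A,\ F\{A\}\le u/\delta\}.$$

Consider an initial part of a sweep that crosses a set $S$ with $F\{S\}\le2u$. Suppose that the mean posteriors at its two ends are at distance $\delta_k$, for some $1\le k\le d$. We claim that

$$F\{x\in S:w_{A_{\sigma(x)}}(x)\ge\delta_k^3\}\ge\delta_k^3u.\tag{2.7}$$

Cut this part into short consecutive pieces, which cross disjoint sets $S_0,S_1,\dots$. Let $\gamma_i$ and $w_i$ refer to the start of piece $i$, and put

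$$\Sigma=\sum_i\|\gamma_{i+1}-\gamma_i\|\ge\delta_k,\qquad I=u^{-1}\sum_i\int_{S_i}w_i\,dF.$$

By (2.6), $\Sigma\le2C_0H\sum_i\gamma_i(\kappa_{S_i})$. Let $b=16C_0H/\delta_k$, so that $b^2\le1/\delta$ for large $H$.

The sets $A$ with $u/b^2\le F\{A\}\le b^2u$ contribute at most $bI$ to $\sum_i\gamma_i(\kappa_{S_i})$. Let $\kappa_i'$ be $\kappa_{S_i}$ restricted to the remaining sets. Then $\sum_i\kappa_i'\le2/b$, and summation by parts gives

$$\sum_i\gamma_i(\kappa'_i)=\gamma_0\Big(\sum_i\kappa'_i\Big)+\sum_j(\gamma_{j+1}-\gamma_j)\Big(\sum_{i>j}\kappa'_i\Big)\le\frac2b(1+\Sigma).$$

Thus $\Sigma\le2C_0HbI+\frac14\delta_k(1+\Sigma)$. For large $H$ this yields

$$I\ge\frac{\delta_k^2}{64C_0^2H^2}\ge3\delta_k^3.$$

As $\max_iF\{S_i\}\to0$, (2.5) shows that $I\to u^{-1}\int_Sw_{A_{\sigma(x)}}(x)F(dx)$. Since $w\le1$ and $F\{S\}\le2u$, (2.7) follows.

*Step 4: successive sweeps.* Let $A^0\in\mathcal C$ be non-empty with $F\{A^0\}\le cu$. By (2.5), $\|\gamma_{A^0}-\gamma_\emptyset\|\le C_0H^{-3/2}$. Start the construction (1.7) at $A^0$. Follow the $k$-th sweep until the mean posterior first reaches distance $\delta_k$ from its value at the start of that sweep, or until the sweep ends.

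Throughout, the distance from $\gamma_\emptyset$ is at most $C_0H^{-3/2}+\sum_k\delta_k<1/H$. By (2.4) and continuity, all sets encountered have probability below $u$. In particular, each of these partial sweeps crosses probability at most $2u$.

If the sweep ends first, append its label. Otherwise stop at any point in the set (2.7) and append that point. The later sweeps change $w$ by at most $\sum_{i>k}\delta_i\le\delta_k^3-\delta$. Every sequence so obtained therefore belongs to

$$Y=\{y\in\mathcal Y:A^0\subset B_y,\ F\{O_y\}<u,\ w_{O_y}(y_k)\ge\delta\text{ for all points }y_k\}.$$

At each stage either a label or a set of points of probability at least $\delta u$ is available. By Fubini's theorem,

$$\int_Yu^{-p(y)}\mu(dy)\ge\delta^d.\tag{2.8}$$

*Step 5: counting.* Define

$$\varphi_\omega(x)=\int_{\mathcal A}\frac{1_A(x)}{F\{A\}}\,\Gamma_\omega(dA),\qquad\nu(dy)=\mathbf E_0\prod_{k:\,y_k\text{ a point}}\varphi_{\omega^k}(y_k)\ \mu(dy).$$

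The measure $\nu$ depends on neither $A^0$ nor $u$. Over all $R$ copies together, $\int\varphi_\omega\,dF\le1$. Every $y\in\mathcal Y$ contains a point, which determines its copy. Hence $\nu(\mathcal Y)\le(m+1)^d$.

For $y\in Y$, apply Lemma 2.1 with $B=O_y$. For points take $\chi_k(\omega)=\Gamma_\omega\{A:y_k\in A,\ F\{A\}\le u/\delta\}$, and for labels take $\chi_k=1$. Since $\varphi_\omega(y_k)\ge\delta\chi_k(\omega)/u$, (2.8) gives

$$\nu\{y:A^0\subset B_y,\ F\{O_y\}<u\}\ge\delta^{2d+2d/\xi^2}e^{-(1+C\xi)H}.\tag{2.9}$$

Use (2.9) with $A^0=O_z$ and $u=u(z)=(F\{O_z\}\vee c\alpha)/c$, for each $z\in\mathcal Y$ with $F\{O_z\}\le c\beta$. Integrate with respect to $\Lambda_{c\alpha}(dz)$ over all copies.

Fix $y$ and consider the $z$ with $O_z\subset B_y$ and $F\{O_y\}<u(z)$. Their points lie in $B_y$, and their weight in (1.3) is $(cu(z))^{-p(z)}$. By (1.6), they have $\Lambda_{c\alpha}$-measure at most $(m+(d+1)/c)^d$. Consequently

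$$RW\delta^{2d+2d/\xi^2}e^{-(1+C\xi)H}\le(m+1)^d\big(m+(d+1)H^5\big)^d.$$

Choose $\xi$ with $C\xi<\varepsilon/2$. Since $\delta$ is a fixed power of $H$, we get $RW<e^{(1+\varepsilon)H}$ for large $H$. Q.E.D.

We now return to one copy and a sample of fixed size.

COROLLARY 2.1. *For $\varepsilon\in(0,1)$ there are $\beta_0>0$ and $H_0$, depending only on $d,m,\varepsilon,\tau$, such that if $\alpha\le\beta\le\beta_0$, $H_0\le H\le\tau n\alpha$ and $W\ge e^{-H}$, then*

$$P\Big(\sup_{\alpha\le F\{A\}\le\beta}J_n\{A\}\ge(1-\varepsilon)H\Big)\ge\min\{1-\varepsilon,\ We^{-(1+\varepsilon)H}\}.$$

PROOF. Let $n'=n-3(nH)^{1/2}$, which is at least $n/2$ for small $\beta_0$. Apply Theorem 2.1 in case $(+)$, with $n'$, $2\tau$ and $R=\lceil e^{(1+\varepsilon/2)H}/W\rceil$. The corresponding tilts satisfy $\rho_A'\ge\rho_A$.

Consider the event that some $A\in\mathcal A$ contains at least $n'F\{A\}(1+(1-\varepsilon/4)\rho_A')$ points. Under each $P_A$ it fails with probability at most $C/(\varepsilon^2H)$, by Chebyshev's inequality. Under $P_0$ it therefore fails with probability at most $2H^{-1/2}$. Its probability in a single copy is at least $1-2H^{-1/2}$ if $R=1$, and at least

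$$1/(2R)\ge\tfrac14We^{-(1+\varepsilon/2)H}$$

if $R>1$.

Realize that copy as an initial part of $X_1,X_2,\dots$ of Poisson$(n')$ length. The length exceeds $n$ with probability at most $e^{-4H}$. Since $\rho_A\ge(2H/(n\beta))^{1/2}$, we have $1-n'/n\le3\beta^{1/2}\rho_A$. For small $\beta_0$, when the length is at most $n$, the event thus implies

$$\hat F_n\{A\}\ge F\{A\}\big(1+(1-\varepsilon/2)\rho_A\big).$$

Then $J_n\{A\}\ge(1-\varepsilon/2)^2H\ge(1-\varepsilon)H$. Q.E.D.

PROOF OF THE LOWER BOUND IN THEOREM 1.1. Take $\beta=\beta_0$ and $\alpha\le\beta_0/2$. By (1.8), with $c\alpha$ in place of $\alpha$ and $v=c\beta/2$, we have $W\ge(4d)^{-d}$. For large $H$,

$$V(\alpha)\le V(c\alpha)\le W+\big(m+1/(c\beta)\big)^d\le e^{\varepsilon H}W.$$

Insert this in Corollary 2.1, replace $H$ by $H/(1-\varepsilon)$, and rename $\varepsilon$ and $\tau$. Q.E.D.

## 3. APPLICATIONS TO STRONG AND WEAK LIMIT THEOREMS

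*A. The standardized process.* We have $\sup_{F\{A\}\ge\alpha}J_n\{A\}\le\frac12T_n^2(\alpha)$. Conversely,

$$T_n(\alpha)\ge z\quad\Longrightarrow\quad\sup_{F\{A\}\ge\alpha}J_n\{A\}\ge\tfrac12z^2\psi\big(z/(n\alpha)^{1/2}\big).\tag{3.1}$$

If $\alpha\to0$, $H\to\infty$ and $H/(n\alpha)\to0$, the bounds (1.5) therefore hold eventually for $P(T_n(\alpha)\ge(2H)^{1/2})$ as well.

We also use the standard maximal inequality

$$P\Big(\max_{j\le n}(j/n)^{1/2}T_j(\alpha)>z+2\Big)\le\tfrac43P(T_n(\alpha)>z).\tag{3.2}$$

To obtain it, stop at the first exceedance, select a set that produces it, and apply Chebyshev's inequality to the remaining observations on that set.

THEOREM 3.1: *law of the iterated logarithm. Let $\alpha_n\to0$.*

*(a) If $n\alpha_n/\log V(\alpha_n)\to\infty$, then $T_n(\alpha_n)/(2\log V(\alpha_n))^{1/2}\to1$ in probability.*

*(b) Put $H_n=\log V(\alpha_n)+\log\log n$. If $\alpha_n$ is non-increasing, $n\alpha_n$ is non-decreasing and $n\alpha_n/H_n\to\infty$, then*

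$$\limsup_{n\to\infty}\frac{T_n(\alpha_n)}{(2H_n)^{1/2}}=1\quad a.s.$$

PROOF. Part (a) follows from (1.5) and (1.9), with $H=(1\pm2\varepsilon)\log V(\alpha_n)$ and $\varepsilon$ small.

For the upper half of (b), let $n_k=\lfloor(1+\varepsilon)^k\rfloor$. For large $k$,

$$P\big(T_{n_k}(\alpha_{n_k})\ge(1+\varepsilon)(2H_{n_k})^{1/2}\big)\le V(\alpha_{n_k})e^{-(1+\varepsilon)H_{n_k}}\le(\log n_k)^{-1-\varepsilon},$$

which is summable. For $n_{k-1}<n\le n_k$ we have $\alpha_n/2\le\alpha_{n_k}\le\alpha_n$, so that $H_{n_k}\le H_n+O(1)$. By (3.2) and the Borel–Cantelli lemma, the upper limit is at most $(1+\varepsilon)^{3/2}$.

For the lower half, take $n_k=b^k$ with $b$ a large integer. Compute (1.1) with $\alpha=\alpha_{n_k}$ from the observations with indices in $(n_{k-1},n_k]$. For large $k$, this statistic is at least $(2(1-\varepsilon)H_{n_k})^{1/2}$ with probability at least $1/\log n_k$. The blocks are independent, so this happens infinitely often a.s.

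By the upper bound in (1.5), $T_{n_{k-1}}(\alpha_{n_k})\le2(2H_{n_k})^{1/2}$ eventually a.s. The upper limit is therefore at least $((1-\varepsilon)(1-1/b))^{1/2}-2b^{-1/2}$. Let $\varepsilon\downarrow0$ and $b\to\infty$. Q.E.D.

At the truncation level used by Ruymgaart & Wellner, the relevant quantity is

$$\theta=\limsup_{u\downarrow0}\frac{\log V(u)}{\log(1/u)}\in[0,d].\tag{3.3}$$

Put $N(u)=\Lambda_u\{y:F\{O_y\}\le u\}$. Directly from (1.3),

$$N(u)\le V(u)\le2^d\sum_{j\ge0:\,2^ju\le2}N(2^ju),\qquad N(u')\ge2^{-d}N(u)\quad(u\le u'\le2u).\tag{3.4}$$

Suppose that $\theta>0$, and that $u_n=n^{-1+o(1)}$ with $u_{n+1}/u_n\to1$. Then (3.4) shows that

$$N(u_n)\ge n^{\theta-o(1)}\quad\text{along a subsequence}.\tag{3.5}$$

THEOREM 3.2: *the logarithmic range. For $a>0$, let $C_a\ge0$ solve $a\,h((C_a/a)^{1/2})=\theta$. Then*

$$\limsup_{n\to\infty}\frac{T_n^2(an^{-1}\log n)}{\log n}=C_a\quad a.s.$$

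PROOF. Put $\alpha_n=an^{-1}\log n$. If $C'>C_a$, then (3.1) and (1.5) show that $P(T_n^2(\alpha_n)\ge C'\log n)$ is at most a negative power of $n$. The upper bound follows from (3.2) along geometric subsequences.

For the lower bound we may assume $\theta>0$. Take $0<\theta'<\theta$, and apply Corollary 2.1 with $\alpha=\beta=\alpha_n$ and $H=\theta'\log n$. Here $W=N(c\alpha_n)$, so (3.5) applies. For small $\varepsilon$ and along a subsequence, with probability at least $1-\varepsilon$, the supremum of $J_n$ over sets of probability $\alpha_n$ is at least $(1-\varepsilon)\theta'\log n$. With probability at least $1-\varepsilon$ this happens infinitely often. Let $\varepsilon\downarrow0$ and $\theta'\uparrow\theta$. Q.E.D.

For quadrants and rectangles, this identifies the infimum of the admissible constants in Theorems 3.1 and 3.5 of Ruymgaart & Wellner (1984), for every distribution they consider.

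REMARK 3.1: *half-spaces.* By (1.4), $\theta=\limsup\log f_k/\log k$. The upper bound theorem of McMullen (1970) gives $\theta\le\lfloor d/2\rfloor$. Equality holds for an atomless distribution on the moment curve, whose samples span cyclic polytopes. For the uniform distribution on a sphere, $f_k\asymp k$ (Buchta, Müller & Tichy (1985)), so $\theta=1$. In both examples $K\equiv1$. For $d\ge4$ they thus have the same capacity function and different constants.

For a normal distribution, $f_k\asymp(\log k)^{(d-1)/2}$ (Raynaud (1970)). In that case $2H_n\sim(d+3)\log\log n$ whenever $\log(1/\alpha_n)\asymp\log n$.

*B. General weight functions.* As in Ruymgaart & Wellner (1984), a weight function $q$ is continuous and non-decreasing on $[0,1]$ and positive on $(0,1]$, with $u^{-1/2}q(u)$ non-increasing. Let $U$ be the sample continuous $F$-Brownian bridge on $\mathcal C$, which is the weak limit of $U_n$. Define $T(\alpha)$ by (1.1) with $U$ in place of $U_n$.

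THEOREM 3.3: *the Gaussian limit. Almost surely, $T(\alpha)/(2\log V(\alpha))^{1/2}\to1$ as $\alpha\downarrow0$. For every weight function,*

$$\limsup_{F\{A\}\downarrow0}\frac{|U\{A\}|}{q(F\{A\})}=\limsup_{u\downarrow0}\frac{(2u\log V(u))^{1/2}}{q(u)}\quad a.s.\tag{3.6}$$

PROOF. Let $n\to\infty$ in (1.5). It follows that a median of $T(\alpha)$ is asymptotic to $(2\log V(\alpha))^{1/2}$. By Gaussian concentration, a deviation from the median larger than $\varepsilon(2\log V(\alpha))^{1/2}$ has probability at most $2V(\alpha)^{-\varepsilon^2}$. Apply the Borel–Cantelli lemma at points where $V(\alpha_k)=e^k$, and use monotonicity between them.

The inequality $\le$ in (3.6) is now immediate. For the converse, choose sets $A_\alpha$ that attain $T(\alpha)$ to within $1$. Their probabilities tend to $0$, since $T(\alpha)\to\infty$. As $u^{-1/2}q(u)$ is non-increasing,

$$|U\{A_\alpha\}|/q(F\{A_\alpha\})\ge(T(\alpha)-1)\,\alpha^{1/2}/q(\alpha).$$

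Q.E.D.

For the uniform distribution on $[0,1]$, initial intervals give $V(u)\asymp\log(1/u)$, and (3.6) is Khinchin's local law of the iterated logarithm. All intervals give $V(u)\asymp1/u$, and (3.6) is Lévy's modulus of continuity.

The next result extends the criterion that Einmahl, Ruymgaart & Wellner (1988) obtained in the uniform case. Its sufficiency part is close to Alexander (1987c). For quadrants, $K$ is Kendall's distribution function $P(F(X_1)\le u)$. For half-spaces it is the distribution function of the Tukey depth of $X_1$.

THEOREM 3.4: *weak convergence. Let $q$ be a weight function with $q(0)=0$. The processes $U_n\{A\}/q(F\{A\})$, indexed by the sets with $F\{A\}>0$, converge weakly in the supremum norm to a tight Gaussian process if and only if*

$$\frac{q^2(u)}{K(u)+u\log\log(1/u)}\to\infty\quad\text{as }u\downarrow0.\tag{3.7}$$

PROOF. The functions $1_A/q(F\{A\})$ form a pointwise separable VC-subgraph class with bounded means. Such a class is Donsker if and only if it is pre-Gaussian and its envelope exceeds $x$ with probability $o(x^{-2})$; see Alexander (1987b) or van der Vaart & Wellner (1996, Sections 2.3 and 2.6).

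The envelope at $x$ is $1/q(\min_{A\ni x}F\{A\})$. The envelope condition is therefore $K(u)=o(q^2(u))$. Since $K(u)\ge u$, it implies that $q^2(u)/u\to\infty$. The class is then pre-Gaussian exactly when the left side of (3.6) vanishes, that is, when $\log V(u)=o(q^2(u)/u)$.

All points of $y$ lie in $O_y$, so $N(u)\le(m+K(u)/u)^d$. Under the envelope condition, (1.9) and (3.4) give

$$c_d\log(1/u)\le V(u)=O\big((q^2(u)/u)^d\log(1/u)\big).$$

The pre-Gaussian condition thus reduces to $\log\log(1/u)=o(q^2(u)/u)$. Q.E.D.

*C. The largest empty set.* Let $M_n$ be the supremum of $F\{A\}$ over the members of $\mathcal C$ that contain none of $X_1,\dots,X_n$. Exact constants for uniform distributions were found by Deheuvels, Einmahl, Mason & Ruymgaart (1988) for boxes, and by Peres & Yang (2026) for planar convex bodies. Distribution-free bounds come from the theory of $\varepsilon$-nets; see Komlós, Pach & Woeginger (1992) and, for random polytopes, Bárány et al. (2020).

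THEOREM 3.5: *empty sets. Almost surely, $\limsup_{n\to\infty}nM_n/\log n=\theta$.*

PROOF. For the lower bound, let $0<\theta'<\theta$. Use Theorem 2.1 in case $(-)$, with $R=1$, intensity $(1+\varepsilon)nF$ and $H=\theta'\log n$. By (3.5), its hypothesis holds along a subsequence for small $\varepsilon$. Under $P_\pi$ some set of probability $H/((1+\varepsilon)n)$ is empty a.s. The same therefore holds under $P_0$ with probability tending to $1$. The Poisson sample contains $X_1,\dots,X_n$ with probability tending to $1$. Hence the upper limit is at least $\theta'/(1+\varepsilon)$ a.s.

For the upper bound, put $H=(\theta+\varepsilon)\log n$ and $u=H/n$. If $M_n>u$, shrinking gives an empty member of probability exactly $u$. Passing to a Poisson sample $\omega$ of intensity $nF$ costs at most a factor $2$. By the argument for (1.10), it suffices to consider the members inside a fixed $B$ with $F\{B\}\le(2d+2)u$.

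We use double sampling, as in Komlós, Pach & Woeginger (1992). Regard $\omega$ as a $1/H$-thinning of a process $\omega'$ of intensity $HnF$. If $\omega$ misses such a member, then with conditional probability at least $\frac12$ that member contains at least $H^2-2H$ points of $\omega'$. By Sauer's lemma there are at most $(1+\omega'(B))^{d+1}$ traces on $\omega'\cap B$. Each trace of that size is missed with probability at most $e^{2-H}$. Therefore

$$P(M_n>u)\le CH^{2d+2}V(u)e^{-H}\le n^{-\varepsilon+o(1)}.$$

Sum along geometric subsequences and use the monotonicity of $M_n$. Q.E.D.

REMARK 3.2: *random polytopes.* Suppose that $F$ gives no mass to hyperplanes of $\mathbb R^d$. Then $M_n$ is the supremum of the probabilities of half-spaces disjoint from the convex hull of the sample, and Theorem 3.5 reads

$$\limsup_{n\to\infty}\frac{nM_n}{\log n}=\limsup_{k\to\infty}\frac{\log f_k}{\log k}\quad\text{a.s.}$$

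## REFERENCES

[1] Alexander, K.S.: Sample moduli for set-indexed Gaussian processes. *Ann. Probab. 14*, 598–611 (1986).

[2] Alexander, K.S.: Rates of growth and sample moduli for weighted empirical processes indexed by sets. *Probab. Theory Related Fields 75*, 379–423 (1987a).

[3] Alexander, K.S.: The central limit theorem for empirical processes on Vapnik–Červonenkis classes. *Ann. Probab. 15*, 178–203 (1987b).

[4] Alexander, K.S.: The central limit theorem for weighted empirical processes indexed by sets. *J. Multivariate Anal. 22*, 313–339 (1987c).

[5] Bárány, I., Fradelizi, M., Goaoc, X., Hubard, A. & Rote, G.: Random polytopes and the wet part for arbitrary probability distributions. *Ann. H. Lebesgue 3*, 701–715 (2020).

[6] Bousquet, O.: A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris 334*, 495–500 (2002).

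[7] Buchta, C., Müller, J. & Tichy, R.F.: Stochastical approximation of convex bodies. *Math. Ann. 271*, 225–235 (1985).

[8] Clarkson, K.L.: A randomized algorithm for closest-point queries. *SIAM J. Comput. 17*, 830–847 (1988).

[9] Clarkson, K.L. & Shor, P.W.: Applications of random sampling in computational geometry, II. *Discrete Comput. Geom. 4*, 387–421 (1989).

[10] Csáki, E.: The law of the iterated logarithm for normalized empirical distribution function. *Z. Wahrscheinlichkeitstheorie verw. Gebiete 38*, 147–167 (1977).

[11] Deheuvels, P., Einmahl, J.H.J., Mason, D.M. & Ruymgaart, F.H.: The almost sure behavior of maximal and minimal multivariate $k_n$-spacings. *J. Multivariate Anal. 24*, 155–176 (1988).

[12] Einmahl, J.H.J.: *Multivariate Empirical Processes.* CWI Tract 32, Amsterdam (1987).

[13] Einmahl, J.H.J., Ruymgaart, F.H. & Wellner, J.A.: A characterization of weak convergence of weighted multivariate empirical processes. *Acta Sci. Math. (Szeged) 52*, 191–205 (1988).

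[14] Giné, E. & Koltchinskii, V.: Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab. 34*, 1143–1216 (2006).

[15] Komlós, J., Pach, J. & Woeginger, G.: Almost tight bounds for $\varepsilon$-nets. *Discrete Comput. Geom. 7*, 163–173 (1992).

[16] Last, G. & Penrose, M.: *Lectures on the Poisson Process.* Cambridge University Press (2017).

[17] McMullen, P.: The maximum numbers of faces of a convex polytope. *Mathematika 17*, 179–184 (1970).

[18] Mossel, E., Oleszkiewicz, K. & Sen, A.: On reverse hypercontractivity. *Geom. Funct. Anal. 23*, 1062–1097 (2013).

[19] Orey, S. & Pruitt, W.E.: Sample functions of the N-parameter Wiener process. *Ann. Probab. 1*, 138–163 (1973).

[20] Peres, Y. & Yang, B.: Maximal volume of convex bodies avoiding random points and lacunary dilates. arXiv:2610.09790 (2026).

[21] Raynaud, H.: Sur l'enveloppe convexe des nuages de points aléatoires dans $\mathbb R^n$. *J. Appl. Probab. 7*, 35–48 (1970).

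[22] Ruymgaart, F.H. & Wellner, J.A.: Some properties of weighted multivariate empirical processes. *Statistics & Decisions 2*, 199–223 (1984).

[23] Stute, W.: The oscillation behavior of empirical processes. *Ann. Probab. 10*, 86–107 (1982).

[24] Vaart, A.W. van der & Wellner, J.A.: *Weak Convergence and Empirical Processes.* Springer, New York (1996).

[25] Walther, G.: Optimal and fast detection of spatial clusters with scan statistics. *Ann. Statist. 38*, 1010–1033 (2010).

[26] Wu, L.: A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields 118*, 427–438 (2000).
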